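\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\hf}{\tfrac12}
\newcommand{\cP}{\mathcal P}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\begin{document}
\title{The Broadcast Approach to Two-State Multiple Access:\\ The Capacity Region to Within $5/6$ Bit per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-user Gaussian multiple access channel with slow fading is considered, in which the users have the same power limit and the same set of possible gains, and only the receiver knows the state. Kazemi and Tajer assigned to each user one information stream per joint channel state, and gave inner and outer bounds on the rates of these streams. For two states per channel, this paper determines the capacity region of their network to within $5/6$ bit per user, summed over all streams of that user. The result holds for all gains and powers and does not require equal rates. The approximating region is given by five linear inequalities, and is approached by combining Gaussian layers with a lattice code. Both earlier bounds are shown to be arbitrarily far from capacity. The characterization also covers a fifth stream, decoded whenever at least one channel is strong, which can raise the average sum-rate by an unbounded amount. For any finite number of states and independent, identically distributed gains, the largest average sum-rate of the original streams is found exactly, and time division attains it.
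\end{abstract}

\section{Introduction}

When a wireless channel fades slowly and its state is not fed back, a transmitter has to choose its code without knowing what rate the channel will support. A single fixed rate is then either conservative or exposed to outage. The broadcast approach, which goes back to Cover~\cite{Cover} and was developed for fading channels by Shamai~\cite{Shamai97}, offers an alternative. The data are divided into streams, each channel state is represented by a virtual receiver, and better states decode more streams. For one single-antenna user, the virtual receivers form a degraded broadcast channel, whose capacity region is known~\cite{Bergmans}. A survey of the subject is given in~\cite{Survey}.

In the multiple access channel (MAC), the states are only partially ordered. Shamai~\cite{Shamai00} and Minero and Tse~\cite{MT} matched each stream to the channel of its own user, and~\cite{MT} determined the trade-off between the aggregate rates of the weak and strong layers. Kazemi and Tajer~\cite{KT} matched the streams to the joint state of both channels. They derived an achievable region for equal rates across users, based on Gaussian superposition coding, and an outer bound for two states per channel. To our knowledge, no bounds with a guaranteed gap have been given for their network. Transmitters that know their own channels are treated in~\cite{ZTS}. Constant-gap results are available for the related problems of random access~\cite{MFT}, compound interference channels~\cite{RPV}, and bursty interference~\cite{KPV}. In~\cite{MFT} a user is either active or absent. Here a weak user is still heard, and both its own data and its interference must be accounted for.

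In this paper, we approximate the entire capacity region of the two-state network of~\cite{KT}. We give a new achievable region (Theorem~\ref{th:in}) and a new outer bound (Theorem~\ref{th:out}), and show that they differ by at most $5/6$ bit per user for all gains and powers (Theorem~\ref{th:gap}). The region of~\cite{KT}, by comparison, can miss half of an achievable rate at high signal-to-noise ratio (SNR), even if streams are reassigned. Our bounds allow a fifth stream per user, so that they cover every decoding requirement that is monotone in the two gains. For an arbitrary number of states we obtain two exact results for the streams of~\cite{KT}: the capacity region on a subspace of symmetric rates, and the largest average sum-rate under independent, identically distributed (i.i.d.) gains (Theorem~\ref{th:multi}).

Several tools are borrowed. Decoding part of the interference, while keeping the rest at the noise level, follows~\cite{HK,ETW}, and our converse uses the genie signal of~\cite{ETW}. Side-information bounds and time sharing between corner points were used for random access in~\cite{MFT}. Aligning interference on a lattice and decoding its sum come from~\cite{BPT,NG}, and random lattice cosets restricted to a ball from~\cite{Loeliger}. Our contribution is to identify the region and to construct codes that meet the demands of all four virtual receivers at once.

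Section~\ref{sec:model} specifies the model. Section~\ref{sec:two} treats two states per channel, Section~\ref{sec:multi} treats any finite number of states, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

The receiver observes $Y=h_1X_1+h_2X_2+N$, where $N$ is real white Gaussian noise of unit variance. Each $h_i$ belongs to $\{\sqrt{\alpha_1},\dots,\sqrt{\alpha_\ell}\}$, where $0<\alpha_1<\dots<\alpha_\ell$. The gains stay fixed over a block of $n$ channel uses and are known only to the receiver. Every codeword has power at most $P$. We set $s_k=\alpha_kP$ and rescale the inputs to unit power. The virtual receivers are then
\begin{equation}
Y_{uv}=\sqrt{s_u}\,X_1+\sqrt{s_v}\,X_2+N_{uv},\qquad u,v\in\{1,\dots,\ell\}.
\end{equation}

As in~\cite{KT}, user $i$ has independent uniform messages $W^i_{uv}$ of rates $R^i_{uv}$. The stream $W^i_{uv}$ must be decoded whenever $h_i^2\ge\alpha_v$ and the squared gain of the other user is at least $\alpha_u$. A rate vector is achievable if it is a limit of rate vectors for which the average error probability can be made to vanish at all virtual receivers. The capacity region is the set of achievable vectors.

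Logarithms are in base $2$. We write $\gamma(x)=\hf\log(1+x)$ and $x^+=\max\{x,0\}$, and we often use $\gamma(2x)\le\gamma(x)+\hf$. When $i$ and $j$ index users in the same formula, $(i,j)$ ranges over $(1,2)$ and $(2,1)$.

\section{Two-state Channels ($\ell=2$)}\label{sec:two}

We call $\alpha_1$ the weak gain and $\alpha_2$ the strong gain, and define
\begin{equation}
\mu=\gamma(s_1),\qquad \nu=\gamma(s_2),\qquad \delta=\nu-\mu .
\end{equation}

\subsection{Background: One Gaussian Layer per Stream}

The scheme of~\cite[Theorem~1]{KT} gives the stream $W^i_{uv}$ a Gaussian codebook with power fraction $\beta_{uv}$, and sets $R^1_{uv}=R^2_{uv}=R_{uv}$. The inequalities defining its region imply
\begin{equation}\label{eq:KT}
R_{11}\le\hf\gamma(2s_1),\qquad R_{21}\le\gamma\Big(\frac{s_1\beta_{21}}{1+s_2\beta_{21}}\Big)<\hf .
\end{equation}
The second bound arises because the weak user's stream $W^i_{21}$ is decoded while the strong user's stream $W^j_{21}$ is treated as noise. Thus $R_{21}$ stays below half a bit at every SNR. The outer bound of~\cite[Theorem~2]{KT} constrains the four rates separately for each power allocation. With $\beta_{12}=\beta_{21}=\hf$, it contains the point $R_{12}=R_{21}=\nu/2$, $R_{11}=R_{22}=0$.

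\subsection{Streams and Cumulative Rates}

Order the four states componentwise. There are five nonempty sets of states that are closed under increasing a gain, and the streams of~\cite{KT} account for four of them. We add a stream $W^i_*$, of rate $R^i_*$, for the remaining one: it must be decoded whenever at least one channel is strong. Table~\ref{tab} lists the requirements. The network of~\cite{KT} is the case $R^1_*=R^2_*=0$, and Theorems~\ref{th:in}--\ref{th:gap} apply to it as stated.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Streams required by each virtual receiver.}\label{tab}
\begin{tabular}{|c||c|c|}\hline
Receiver & From user 1 & From user 2\\ \hline\hline
$Y_{11}$ & $W^1_{11}$ & $W^2_{11}$\\ \hline
$Y_{21}$ & $W^1_{11},W^1_*,W^1_{12}$ & $W^2_{11},W^2_*,W^2_{21}$\\ \hline
$Y_{12}$ & $W^1_{11},W^1_*,W^1_{21}$ & $W^2_{11},W^2_*,W^2_{12}$\\ \hline
$Y_{22}$ & all five & all five\\ \hline
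\end{tabular}
\end{table}

Our bounds depend on the ten rates only through the \emph{cumulative rates}
\begin{equation}
x_i=R^i_{11},\qquad y_i=x_i+R^i_{21}+R^i_*,\qquad z_i=y_i+R^i_{12}+R^i_{22},
\end{equation}
which we collect in the vector $(x_1,y_1,z_1;x_2,y_2,z_2)$.

Our codes use three classes of messages per user. The first class is decoded by all receivers, the second by all but $Y_{11}$, and the third whenever the user's own channel is strong. These are the requirements of $W^i_{11}$, $W^i_*$ and $W^i_{12}$, so the cumulative rates of such a \emph{three-class code} are already defined.

A three-class code supports every rate vector whose cumulative rates are componentwise no larger than its own. To see this, list the bits of user $i$ in the order
\begin{equation}\label{eq:order}
W^i_{11},\quad W^i_{21},\quad W^i_*,\quad W^i_{12},\quad W^i_{22},
\end{equation}
and use them to fill the first, second and third classes in turn. Each bit is then decoded at least where it is required. Unused bits are fixed to values that do not increase the sum of the error probabilities.

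\subsection{Achievable Rate Region}

Let $\cP$ be the set of vectors with $0\le x_i\le y_i\le z_i$ that satisfy the five inequalities
\begin{align}
x_i+y_j&\le\mu,\label{eq:P1}\\
z_1+z_2&\le\nu,\label{eq:P2}\\
x_i+y_i+z_j&\le\max\{2\mu,\nu\}.\label{eq:P3}
\end{align}
For a vector $\mathbf v$ and a scalar $g$, the operation $(\mathbf v-g)^+$ is applied to each coordinate.

\begin{theorem}[Achievable Region]\label{th:in}
For all $0<s_1<s_2$ and every $\mathbf v\in\cP$, each rate vector whose cumulative rates are at most $(\mathbf v-\hf)^+$ is achievable.
\end{theorem}

The proof reduces $\cP$ to six \emph{corner points}. They are the following three points and their images under an exchange of the users. The first is
\[
\mathbf v_1=(\mu,\mu,\nu;\,0,0,0).
\]
The other two depend on the regime:
\begin{align*}
\delta\le\mu:\quad&\mathbf v_2=(\delta,\delta,2\delta;\,\mu-\delta,\mu-\delta,\mu-\delta), &&\mathbf v_3=(\mu-\delta,\mu,\mu;\,0,\delta,\delta),\\
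\delta>\mu:\quad&\mathbf v_4=(\mu,\mu,2\mu;\,0,0,\delta-\mu), &&\mathbf v_5=(0,\mu,\delta;\,0,\mu,\mu).
\end{align*}

\begin{lemma}\label{lem:corner}
The corner points lie in $\cP$, and every point of $\cP$ is componentwise at most some convex combination of them.
\end{lemma}

\begin{lemma}\label{lem:code}
If $s_1\ge1$, then for each corner point $\mathbf v$, three-class codes achieve cumulative rates of at least $(\mathbf v-\hf)^+$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:corner} and~\ref{app:code}.

\begin{proof}[Proof of Theorem~\ref{th:in}]
If $s_1\ge1$, share time among the codes of Lemma~\ref{lem:code}, with the weights given by Lemma~\ref{lem:corner}. Since $t\mapsto(t-\hf)^+$ is convex and nondecreasing, the resulting cumulative rates are at least $(\mathbf v-\hf)^+$.

If $s_1<1$, then $x_i\le y_i\le\mu<\hf$, so only third-class messages are needed. By~\eqref{eq:P2}, it suffices to share time between two single-user codes of rate $\nu$.
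\end{proof}

\begin{remark}
Gaussian layers handle all corners except $\mathbf v_3$. At that corner, $Y_{11}$ can resolve about $\mu$ bits and must spend $\mu-\delta$ of them on the first class. This leaves $\delta$ bits for two second-class signals of rate $\delta$ each. We draw both signals from cosets of one lattice, so that their sum occupies no more room than either of them. The receiver $Y_{22}$ sees the same sum but has to separate its terms. For this purpose, user~2 repeats its message in a signal that lies below the noise level of the weak channel.
\end{remark}

\subsection{Outer Bound and Approximate Capacity}

\begin{theorem}[Outer Bound]\label{th:out}
The cumulative rates of every achievable rate vector satisfy $y_i\le\mu$, $z_i\le\nu$, and
\begin{align}
x_i+y_j&\le\gamma(2s_1),\label{eq:O1}\\
z_1+z_2&\le\gamma(2s_2),\label{eq:O2}\\
x_i+y_i+z_j&\le\gamma(2s_1)+\gamma\Big(s_1+\frac{s_2}{1+s_1}\Big).\label{eq:O3}
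\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:out}.
\end{proof}

\begin{theorem}[Approximate Capacity Region]\label{th:gap}
Let $0<s_1<s_2$. Every nonnegative rate vector that satisfies the bounds of Theorem~\ref{th:out} becomes achievable after a total of at most $5/6$ bit per channel use is removed from the streams of each user.
\end{theorem}
\begin{proof}
Let $\mathbf v$ be the vector of cumulative rates, and let primes denote the coordinates of $(\mathbf v-\frac13)^+$. We show that
\begin{equation}\label{eq:third}
(\mathbf v-\tfrac13)^+\in\cP .
\end{equation}
If $x_i'$ and $y_j'$ are both positive, then \eqref{eq:O1} gives $x_i'+y_j'\le\mu+\hf-\frac23$. Otherwise their sum is at most $\max\{y_1,y_2\}\le\mu$. This proves~\eqref{eq:P1}, and \eqref{eq:P2} follows in the same way from \eqref{eq:O2} and $z_i\le\nu$.

Next,
\[
(1+2s_1)\Big(1+s_1+\frac{s_2}{1+s_1}\Big)\le2(1+s_1)^2+2s_2\le4\max\{(1+s_1)^2,1+s_2\},
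\]
so the right side of~\eqref{eq:O3} is at most $\max\{2\mu,\nu\}+1$. This gives~\eqref{eq:P3} if $x_i'$, $y_i'$ and $z_j'$ are all positive. If $z_j'=0$, their sum is at most $2\mu$. In the remaining case $x_i'=0$, and their sum is at most $z_1'+z_2'\le\nu$. Hence \eqref{eq:third} holds.

Now remove $5/6$ bit from each user, taking it from the streams in the order~\eqref{eq:order}, and stopping if nothing is left. The new cumulative rates are $(\mathbf v-\frac56)^+=((\mathbf v-\frac13)^+-\hf)^+$, so Theorem~\ref{th:in} applies.
\end{proof}

\begin{remark}
In the setting of~\cite{KT}, with equal rates and four streams, \eqref{eq:P3} is implied by \eqref{eq:P1} and \eqref{eq:P2}, because $\mu+\nu/2\le\max\{2\mu,\nu\}$. The approximating region is then
\[
2R_{11}+R_{21}\le\gamma(\alpha_1P),\qquad 2(R_{11}+R_{12}+R_{21}+R_{22})\le\gamma(\alpha_2P).
\]
\end{remark}

\subsection{Comparisons and Average Rate}

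Since Theorem~\ref{th:in} gives up half a bit, we do not claim that it contains the region of~\cite{KT} for all parameters. Its loss is bounded, however, and the loss of the earlier bounds is not.

\begin{corollary}
Let $s_1\ge1$ and $1+s_2=(1+s_1)^2$. The symmetric point with $R_{21}=\mu-\hf$ and all other rates zero is achievable, whereas every point in the achievable region of~\cite{KT} has $R_{21}<\hf$ and $R_{11}+R_{21}<\mu/2+3/4$. The outer bound of~\cite{KT} contains a point of total rate $2\nu$, whereas the total rate cannot exceed $\nu+\hf$.
\end{corollary}
\begin{proof}
Here $\delta=\mu$, so $(0,\mu,\mu;0,\mu,\mu)\in\cP$ and Theorem~\ref{th:in} applies. The other claims follow from \eqref{eq:KT}, the point $R_{12}=R_{21}=\nu/2$ noted after it, and~\eqref{eq:O2}.
\end{proof}

The bound on $R_{11}+R_{21}$ shows that the earlier region loses asymptotically half of this rate even if $W^i_{11}$ is used to carry $W^i_{21}$.

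We next consider the average sum-rate, that is, the expectation over the gains of the total rate of the streams required in the realized state.

\begin{corollary}\label{cor:avg}
Let the gains be independent, each weak with probability $p$ and strong with probability $q=1-p$. Define
\[
\Phi=\mu+q\delta+p(1-2p)^+\min\{\mu,\delta\}.
\]
\begin{enumerate}
\item[(a)] With five streams per user, the largest average sum-rate lies in $[\Phi-1,\Phi+\frac23]$.
\item[(b)] With the four streams of~\cite{KT}, it is at most $\mu+q\delta+\hf$.
\item[(c)] If $p\le\hf$, the upper bound $\Phi+\frac23$ holds for any finite family of independent messages and any prescribed decoding sets, monotone or not.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

For $0<p<\hf$, the fifth stream therefore adds at least $p(1-2p)\min\{\mu,\delta\}-\frac32$ bits to the best average sum-rate of any four-stream code. This gain is unbounded as $\mu$ and $\delta$ grow.

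\section{Multi-state Channels ($\ell\ge2$)}\label{sec:multi}

We now allow any $\ell$ and use the $\ell^2$ streams per user of Section~\ref{sec:model}. For $\mathbf t=(t_0,\dots,t_\ell)$ with $2=t_0\ge t_1\ge\dots\ge t_\ell=0$, define
\[
r_k(\mathbf t)=\gamma(s_kt_{k-1})-\gamma(s_kt_k),\qquad
T_k=\sum_{i=1}^2\ \sum_{\max\{u,v\}=k}R^i_{uv}.
\]
The next theorem is an elementary consequence of Bergmans' converse. It is in the spirit of the sum-rate result of~\cite{MT}, but applies to the larger message set of~\cite{KT}.

\begin{theorem}[Exact Results for $\ell$ States]\label{th:multi}\leavevmode
\begin{enumerate}
\item[(a)] For every achievable rate vector, there is a $\mathbf t$ such that $T_k\le r_k(\mathbf t)$ for all $k$.
\item[(b)] If $R^1_{uv}=R^2_{uv}$ for all $u,v$, and these rates vanish for $u>v$, then the condition in (a) is also sufficient for achievability.
\item[(c)] If the gains are i.i.d.\ and $F_k=\mathbb P(h_i^2\ge\alpha_k)$, then the largest average sum-rate over all achievable rate vectors equals $\max_{\mathbf t}\sum_{k=1}^\ell F_k\,r_k(\mathbf t)$. Time division attains it.
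\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

\begin{remark}
The multi-state region stated in~\cite[Theorem~3]{KT} has symmetric rates, and its constraint $b_4$ implies $R_{uv}\le\gamma(\alpha_v/\alpha_\ell)<\hf$ for $u>v$. That region thus lies within half a bit per stream of the subspace on which part (b) gives the exact capacity region. Part (c) shows that, for this message set, streams that depend on the other user's gain do not raise the optimal average sum-rate. The gain in Corollary~\ref{cor:avg} comes from a stream outside this set.
\end{remark}

\section{Conclusions}\label{sec:end}

For two users with a common power limit and two possible gains, we have characterized the capacity region of the broadcast approach to within $5/6$ bit per user, for all monotone decoding requirements. The codes decode interference where this is useful and, at one corner point, align it on a lattice. For any finite number of states and i.i.d.\ gains, time division gives the optimal average sum-rate of the streams of~\cite{KT}. We have not determined the exact two-state region, or a constant-gap approximation of the full region for $\ell\ge3$.

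\appendix

\section{Proof of Lemma~\ref{lem:corner}}\label{app:corner}

Substitution shows that the corner points lie in $\cP$. Let $\kappa=\min\{\mu,\delta\}$ and $M=\max\{\mu,\delta\}$, so that the right side of~\eqref{eq:P3} is $\mu+M$. Define
\[
\mathbf e_1=(1,1,2;0,0,0),\qquad \mathbf e_3=(0,1,1;0,1,1),\qquad
\mathbf g_1=\begin{cases}(1,1,1;0,0,0),&\delta\le\mu,\\(0,0,1;0,0,0),&\delta>\mu.\end{cases}
\]
Obtain $\mathbf e_2$ and $\mathbf g_2$ from $\mathbf e_1$ and $\mathbf g_1$ by exchanging the users. The corner points are the six vectors $\kappa\mathbf e_k+(M-\kappa)\mathbf g_i$. Their convex hull is therefore
\[
\mathcal Q=\kappa\operatorname{conv}\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}+(M-\kappa)\operatorname{conv}\{\mathbf g_1,\mathbf g_2\}.
\]
Suppose that nonnegative numbers $a_i,b_i,t$ satisfy
\begin{equation}\label{eq:abt}
a_1+a_2=\mu-t,\qquad b_1+b_2=\delta-t,\qquad
\begin{cases}b_i\le a_i\ \text{ for both }i,&\delta\le\mu,\\ b_i\ge a_i\ \text{ for both }i,&\delta>\mu.\end{cases}
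\end{equation}
The vector with coordinates $(a_i,\,a_i+t,\,a_i+t+b_i)$ for user $i$ equals
\[
t\,\mathbf e_3+\sum_i\min\{a_i,b_i\}\,\mathbf e_i+\sum_i|a_i-b_i|\,\mathbf g_i ,
\]
and so belongs to $\mathcal Q$. Given a point of $\cP$, we construct such a vector above it.

\medskip\noindent\textbf{Step 1: Raising $x_i$ and $y_i$.}
Replace $x_i$ by $\max\{x_i,z_i-\delta\}$ and $y_i$ by $\max\{y_i,z_i-\delta\}$. The order $x_i\le y_i\le z_i$ is preserved. By~\eqref{eq:P2}, a coordinate of user $i$ that has changed is at most $\mu-z_j$, so \eqref{eq:P1} still holds. If $x_i$ has changed, then $(x_i+z_j)+y_i\le2\mu$. If it has not, then neither has $y_i$. Hence \eqref{eq:P3} still holds, and we may assume that $x_i\ge z_i-\delta$.

\medskip\noindent\textbf{Step 2: Choosing $a_1$, $a_2$ and $t$.}
By~\eqref{eq:P1}, the rectangle $x_i\le a_i\le\mu-y_j$ is nonempty. On it, $a_1-a_2$ takes all values in
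\[
[\,x_1+y_1-\mu,\ \mu-x_2-y_2\,].
\]
The interval $[z_1-M,\,M-z_2]$ is nonempty because $z_1+z_2\le\nu\le2M$. The two inequalities~\eqref{eq:P3} say that these intervals intersect. Fix a common value, and consider the segment of the rectangle on which $a_1-a_2$ has this value.

At the lower end of the segment, $a_i=x_i$ for some $i$, so $a_1+a_2\le x_i+\mu-y_i\le\mu$. At its upper end, $a_i=\mu-y_j$ for some $i$. Since $a_j\ge x_j\ge y_j-\delta$, we have $a_1+a_2\ge\mu-\delta$ there. We can therefore choose a point of the segment at which
\[
t=\mu-a_1-a_2\in[0,\delta].
\]
At this point, $a_i\ge x_i$ and $a_i+t=\mu-a_j\ge y_i$.

\medskip\noindent\textbf{Step 3: Choosing $b_1$ and $b_2$.}
It remains to satisfy \eqref{eq:abt} with $b_i\ge c_i$, where $c_i=z_i-a_i-t=z_i-\mu+a_j$. Inequality~\eqref{eq:P2}, Step~1, and the choice of $a_1-a_2$ give, respectively,
\[
c_1+c_2\le\delta-t,\qquad c_i\le\delta-t,\qquad c_i\le a_i+M-\mu .
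\]
If $\delta\le\mu$, the intervals $[c_i^+,a_i]$ are nonempty. Their left ends sum to at most $\delta-t$, and their right ends sum to $\mu-t\ge\delta-t$. We can thus choose $b_i$ in these intervals with sum $\delta-t$.

If $\delta>\mu$, each of $a_1+a_2$, $c_1+c_2$ and $c_i+a_j$ is at most $\delta-t$. We can thus choose $b_i\ge\max\{a_i,c_i\}$ with sum $\delta-t$. \qed

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

By symmetry, it suffices to treat $\mathbf v_1,\dots,\mathbf v_5$. Define
\[
w=2^{2\mu}=1+s_1\ge2,\qquad d=2^{2\delta}=\frac{1+s_2}{1+s_1},\qquad \rho=\frac{s_2}{s_1}>d .
\]
For i.i.d.\ Gaussian codebooks, we use the usual joint typicality conditions for multiple access and superposition coding~\cite{EK}. Boundary rates are included by closure.

\subsection{Corner points $\mathbf v_1$, $\mathbf v_2$ and $\mathbf v_5$}

User 1 sends a Gaussian upper layer of power $1-1/s_1$ and rate $u_1$. It adds a lower layer of power $1/s_1$ and rate $b$, whose codebook is drawn independently for each upper message. User 2 sends only an upper layer, of unit power and rate $u_2$. Assume that
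\begin{equation}\label{eq:I}
u_1,u_2\le\mu-\hf,\qquad b\le\delta,\qquad b+u_2\le\max\{\mu,\delta\},\qquad u_1+u_2+b\le\nu-\hf .
\end{equation}
Let $g\in\{s_1,s_2\}$ be the SNR of user 2. If user 1 is strong, all three layers can be decoded jointly provided that
\begin{gather*}
b\le\gamma(\rho),\qquad u_1+b\le\gamma(s_2),\qquad u_2\le\gamma(g),\\
b+u_2\le\gamma(\rho+g),\qquad u_1+u_2+b\le\gamma(s_2+g).
\end{gather*}
These conditions follow from~\eqref{eq:I}. If user 1 is weak, its lower layer is treated as noise. The upper layers can then be decoded provided that
\[
u_1\le\gamma\Big(\frac{s_1-1}2\Big)=\mu-\hf,\qquad u_2\le\gamma\Big(\frac g2\Big),\qquad u_1+u_2\le\gamma\Big(\frac{s_1-1+g}2\Big).
\]
The last two right sides are at least $\gamma(g)-\hf$. Hence $Y_{12}$ succeeds, and $Y_{11}$ also succeeds if $u_1+u_2\le\mu-\hf$.

The lower layer thus carries a third-class message. The upper layers carry second-class messages, and carry first-class messages if $u_1+u_2\le\mu-\hf$. Each choice below satisfies~\eqref{eq:I} and gives cumulative rates of at least $(\mathbf v-\hf)^+$ for the corner indicated.
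\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|}\hline
Corner & $u_1$ & $b$ & $u_2$ & Class of upper layers\\ \hline\hline
$\mathbf v_1$ & $\mu-\hf$ & $\delta$ & $0$ & first\\ \hline
$\mathbf v_2$ & $(\delta-\hf)^+$ & $\delta$ & $\min\{\mu-\delta,\mu-\hf\}$ & first\\ \hline
$\mathbf v_5$ & $\mu-\hf$ & $\delta-\mu$ & $\mu-\hf$ & second\\ \hline
\end{tabular}
\end{center}

\subsection{Corner point $\mathbf v_4$}

Here $\theta=w/d<1$. Let $\pi_1=2\theta/(1+\theta)$ and $\pi_2=(1-\theta)/(1+\theta)$, so that $\pi_1+\pi_2=1$. User $i$ sends a third-class Gaussian layer of power $\pi_i/s_1$ and rate $b_i$, where
\[
b_1=\mu,\qquad b_2=(\delta-\mu-\hf)^+.
\]
User 1 also sends a first-class Gaussian layer of power $1-\pi_1/s_1$ and rate $u_1=\mu-\hf$.

The receivers $Y_{11}$, $Y_{21}$ and $Y_{22}$ first decode and remove the first-class layer. At each of them, its signal-to-interference-plus-noise ratio is at least $(s_1-\pi_1)/(1+\pi_1+\pi_2)\ge(s_1-1)/2$, which suffices. The receiver $Y_{21}$ then decodes the third-class layer of user 1, for which the ratio is $\rho\pi_1/(1+\pi_2)=\rho\theta\ge w$.

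The receiver $Y_{12}$ treats that layer as noise, so its total noise power is at most $2$. It jointly decodes the other two layers. Their received powers are at least $s_1-1$ and $\rho\pi_2\ge(d-w)/2$. The condition on $u_1$ holds as above. Using $d>w\ge2$, the other two conditions follow from
\begin{align*}
\gamma\Big(\frac{d-w}4\Big)&\ge\gamma\Big(\frac{d-w}{2w}\Big)\ge b_2,\\
\gamma\Big(\frac{s_1-1}2+\frac{d-w}4\Big)&=\hf\log\frac{w+d}4\ge\max\{\mu-\hf,\delta-1\}=u_1+b_2 .
\end{align*}
These estimates also give $b_i\le\gamma(\rho\pi_i)$ for both users. Since $b_1+b_2\le\delta\le\gamma(\rho)$, the receiver $Y_{22}$ decodes both third-class layers. The cumulative rates are $(\mathbf v_4-\hf)^+$.

\subsection{Corner point $\mathbf v_3$}

If $\delta\le\hf$, the code for $\mathbf v_1$ suffices. If $\mu-\delta\le\hf$, no first-class message is needed. The users then send second-class Gaussian codewords of unit power and of rates $\mu$ and $\delta\le\mu$. These are decodable at $Y_{12}$, $Y_{21}$ and $Y_{22}$, since $\mu+\delta\le\gamma(s_1+s_2)$.

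We may therefore assume that $d>2$ and $w>2d$. In particular, $s_1>3$ and $wd>8$. Set
\[
\sigma=\frac3{2d},\qquad \tau=\frac1{2s_1},\qquad a=\hf\log\frac{w\sigma}2,\qquad c_2=\hf\log\frac d2,
\]
and take any $c_1$ with $0<c_1<\hf\log(1/\sigma)$. We show that user 1 can send first-class and second-class messages of rates $a$ and $c_1$, while user 2 sends a second-class message of rate $c_2$. This proves the claim, because $a\ge\mu-\delta-\hf$, $c_2=\delta-\hf$, and $a+c_1$ can approach $\mu-\hf$.

We will use the following inequalities:
\begin{align}
0<a&<\hf\log\frac{\sigma}{\tau+1/s_1},\label{eq:L1}\\
\tau+\frac{1+s_1}{s_2}&<\sigma,\label{eq:L2}\\
c_2&<\min\Big\{\hf\log\frac{4/5}{\sigma},\ \hf\log(\tau s_2)\Big\},\label{eq:L3}\\
a+c_1+c_2&<\nu-1<\hf\log s_2 .\label{eq:L4}
\end{align}
The upper bound in~\eqref{eq:L1} is equivalent to $s_1>3$. For~\eqref{eq:L2}, note that $\tau<2/(3w)<1/(3d)$ and $(1+s_1)/s_2=w/(wd-1)<8/(7d)$, and that $\frac13+\frac87<\frac32$. Inequality~\eqref{eq:L3} follows from $\frac12<\frac8{15}$ and $d<\rho$, and \eqref{eq:L4} is immediate.

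\medskip\noindent\textbf{Random lattices.}
Let $B(r)$ be the ball of radius $\sqrt{nr}$ about the origin in $\mathbb R^n$. We use Siegel's mean value theorem~\cite{Siegel}: for $n\ge2$ and $V>0$, there is a random lattice $\Lambda\subset\mathbb R^n$ of covolume $V$ such that the expected number of its nonzero points in any bounded Borel set $A$ is $\vol(A)/V$. Take $V=\vol B(\sigma)$. For any random vector $Z$ independent of $\Lambda$, this gives
\begin{equation}\label{eq:siegel}
\mathbb P\big(Z+B(r)\text{ contains a nonzero point of }\Lambda\big)\le(r/\sigma)^{n/2}.
\end{equation}

Say that $Z$ has power $r_0$ if $\|Z\|^2/n\to r_0$ in probability. Suppose that a point of a known coset of $\Lambda$ is observed in additive noise $Z$, which is independent of $\Lambda$ and has power $r_0<\sigma$. Then the nearest point of the coset is the correct one with probability tending to one. Indeed, for $r_0<r<\sigma$, an error requires either $Z\notin B(r)$ or the event in~\eqref{eq:siegel}. We call this operation \emph{rounding}.

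\medskip\noindent\textbf{Coset codebooks.}
To draw a coset codebook of power $Q$ and rate $c<\hf\log(Q/\sigma)$, choose an anchor $K$ uniformly in $B(Q)$. Then choose $2^{nc}$ codewords independently and uniformly from the finite set $(\Lambda+K)\cap B(Q)$.

Given $\Lambda$ and the coset, the anchor is itself uniform on this finite set. Consequently, given $\Lambda$, each codeword is uniform on $B(Q)$, just as the anchor is.

Let $J$ be the size of the finite set. Integrating over a fundamental cell of $\Lambda$ gives $\mathbb P(J<J_0)\le J_0V/\vol B(Q)$ for any $J_0>0$. Take $J_0=2^{nc'}$ with $c<c'<\hf\log(Q/\sigma)$. The probability that a given codeword coincides with another one is then at most
\[
2^{nc'}(\sigma/Q)^{n/2}+2^{n(c-c')}\to0 .
\]
Thus, with probability tending to one, the transmitted codeword determines its index.

\medskip\noindent\textbf{Encoding.}
All codebooks below are independent given $\Lambda$. For each of its $2^{na}$ first-class messages $m$, user 1 has a coset codebook of unit power and rate $c_1$, with anchor $K_1(m)$ and codewords $X_1(m,k)$. User 2 has one coset codebook of power $4/5$ and rate $c_2$, with anchor $K_2$ and codewords $U(l)$. This is allowed by~\eqref{eq:L3}. It also has independent tags $T(l)$, uniform on $B(\tau)$, and sends
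\[
X_2(l)=U(l)+T(l).
\]

Write $X_1,U,T$ for the transmitted vectors, and $N$ for the noise at the receiver under discussion. Given $\Lambda$, these four vectors are independent and isotropic, and their laws do not depend on $\Lambda$. They are therefore jointly independent of $\Lambda$, and their powers add in linear combinations. In particular, $X_2$ has power $4/5+\tau<1$. Replacing the codewords that violate the power constraint by zero adds a vanishing error probability, so we analyze the unmodified code. We bound the error in each decoding step with the true values supplied for the preceding steps, and then use the union bound.

\medskip\noindent\textbf{Receivers $Y_{11}$ and $Y_{22}$: recovering $m$ and $X_1+U$.}
After scaling, the observation is $X_1+U+Z$, where $Z=T+N/\sqrt{g}$ and $g\in\{s_1,s_2\}$. The power of $Z$ is at most $\tau+1/s_1$. By~\eqref{eq:L1}, we can fix $r$ with
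\[
\tau+1/s_1<r<\sigma,\qquad a<\hf\log(\sigma/r).
\]
The receiver looks for the unique $m'$ such that the coset $\Lambda+K_1(m')+K_2$ has a point within $\sqrt{nr}$ of the observation. The true message passes this test with probability tending to one.

Since $U-K_2\in\Lambda$, a false message $m'$ passes only if $\Lambda$ meets the ball
\[
X_1-K_1(m')+Z+B(r).
\]
The center of this ball is independent of $\Lambda$. By~\eqref{eq:siegel}, the ball contains a nonzero lattice point with probability at most $(r/\sigma)^{n/2}$. It contains the origin with probability at most $r^{n/2}$, because $K_1(m')$ is uniform on $B(1)$ and independent of $X_1+Z$. As $\sigma<1$, the probability that any false message passes is at most $2\cdot2^{na}(r/\sigma)^{n/2}\to0$.

Once $m$ is known, rounding to $\Lambda+K_1(m)+K_2$ recovers $X_1+U$. The receiver $Y_{11}$ needs only $m$.

\medskip\noindent\textbf{Receiver $Y_{22}$: separating the sum.}
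Subtracting $X_1+U$ leaves $T+N/\sqrt{s_2}$. The receiver looks for the unique tag within $\sqrt{nr'}$ of this vector, where $r'$ is slightly larger than $1/s_2$. The true tag passes with probability tending to one. Some false tag passes with probability at most $2^{nc_2}(r'/\tau)^{n/2}$, which vanishes by~\eqref{eq:L3}. This yields $l$, hence $U$, hence $X_1$ and $k$.

\medskip\noindent\textbf{Receiver $Y_{12}$.}
The scaled observation is
\[
Y_{12}/\sqrt{s_2}=U+\big(T+X_1/\sqrt\rho+N/\sqrt{s_2}\big).
\]
By~\eqref{eq:L2}, the term in parentheses has power less than $\sigma$. Rounding to $\Lambda+K_2$ gives $U$, and hence $l$ and $X_2$. The receiver now forms $Y_{12}+(\sqrt{s_1}-\sqrt{s_2})X_2$, which is statistically equivalent to $Y_{11}$. As shown above, it recovers $m$ and $X_1+U$, and therefore $k$.

\medskip\noindent\textbf{Receiver $Y_{21}$.}
The scaled observation is $X_1+X_2/\sqrt\rho+N/\sqrt{s_2}$. The receiver looks for the unique $m'$ such that, for some $k'$ and $l'$, the vector $X_1(m',k')+X_2(l')/\sqrt\rho$ is within $\sqrt{nr'}$ of the observation. Again $r'$ is slightly larger than $1/s_2$, so the true message passes with probability tending to one.

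For $m'\ne m$, the codeword $X_1(m',k')$ is uniform on $B(1)$ and independent of the pair formed by the observation and the codebook of user 2. Some false message therefore passes with probability at most $2^{n(a+c_1+c_2)}(r')^{n/2}$, which vanishes by~\eqref{eq:L4}.

Next, $X_2/\sqrt\rho+N/\sqrt{s_2}$ has power at most $(1+s_1)/s_2<\sigma$. Rounding to $\Lambda+K_1(m)$ therefore gives $X_1$ and $k$. After subtracting $X_1$ and rescaling, the receiver has $U+T+N/\sqrt{s_1}$. Since $\tau+1/s_1<\sigma$, a final rounding gives $U$ and $l$.

The sum of the four error probabilities, averaged over the lattice and the codebooks, tends to zero. Hence some sequence of deterministic codes has the same property. \qed

\section{Proof of Theorem~\ref{th:out}}\label{app:out}

All signals here are vectors of length $n$, and $X_1$ and $X_2$ are independent. By symmetry, we treat $(i,j)=(1,2)$. Let $V=\sqrt{s_1}X_2+N'$, where $N'$ is independent standard Gaussian noise. Define
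\[
f=I(X_2;V)=I(X_2;Y_{11}\mid X_1)=I(X_2;Y_{21}\mid X_1)\le n\mu .
\]
Fano's inequality, data processing and Table~\ref{tab} give
\begin{align}
nx_1&\le I(X_1;Y_{11})+o(n)=I(X_1,X_2;Y_{11})-f+o(n)\le n\gamma(2s_1)-f+o(n),\label{eq:c1}\\
ny_2&\le I(X_2;Y_{21})+o(n)\le f+o(n),\label{eq:c2}\\
ny_1&\le I(X_1;Y_{12})+o(n),\label{eq:c3}\\
nz_2&\le I(X_2;Y_{22}\mid X_1)+o(n)=I(X_2;Y_{12}\mid X_1)+o(n).\label{eq:c4}
\end{align}
Inequalities \eqref{eq:c2} and \eqref{eq:c4} imply $y_2\le\mu$ and $z_2\le\nu$. Adding \eqref{eq:c1} and \eqref{eq:c2} proves~\eqref{eq:O1}. Inequality~\eqref{eq:O2} is the sum-rate bound of the MAC with output $Y_{22}$.

To prove~\eqref{eq:O3}, add \eqref{eq:c3} and \eqref{eq:c4} and supply $V$ as side information:
\begin{align*}
n(y_1+z_2)&\le I(X_1,X_2;Y_{12},V)+o(n)\\
&=f+h(Y_{12}\mid V)-h(N_{12})+o(n).
\end{align*}
With $c=\sqrt{s_1s_2}/(1+s_1)$, we have
\[
Y_{12}-cV=\sqrt{s_1}\,X_1+\frac{\sqrt{s_2}}{1+s_1}X_2+N_{12}-cN' .
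\]
The four terms are independent, so the average variance per coordinate is at most $1+s_1+s_2/(1+s_1)$. Since $h(Y_{12}\mid V)\le h(Y_{12}-cV)$, the Gaussian entropy bound gives
\[
n(y_1+z_2)\le f+n\gamma\Big(s_1+\frac{s_2}{1+s_1}\Big)+o(n).
\]
Adding~\eqref{eq:c1} cancels $f$ and proves~\eqref{eq:O3}. \qed

\section{Proof of Corollary~\ref{cor:avg}}\label{app:avg}

\textbf{(a)} The streams $W^i_{11},W^i_*,W^i_{21},W^i_{12},W^i_{22}$ are required with probabilities $1,\,1-p^2,\,q,\,q,\,q^2$, respectively. The average sum-rate is therefore at most
\[
\varphi=\sum_{i=1}^2\big(p^2x_i+pq\,y_i+q\,z_i\big),
\]
with equality for three-class codes.

Use the notation of Appendix~\ref{app:corner}. The linear function $\varphi$ equals $1+q$ at $\mathbf e_1$ and $\mathbf e_2$, and $2(1-p^2)$ at $\mathbf e_3$. At $\mathbf g_i$ it equals $1$ if $\delta\le\mu$, and $q$ otherwise. By Lemma~\ref{lem:corner},
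\[
\max_{\cP}\varphi=\kappa\max\{1+q,\,2-2p^2\}+(\mu-\kappa)+q(\delta-\kappa)=\Phi .
\]
The three weights for each user sum to one. Theorem~\ref{th:in} therefore gives the lower bound $\Phi-1$, and \eqref{eq:third} gives the upper bound $\Phi+\frac23$.

\medskip\noindent\textbf{(b)} If $R^1_*=R^2_*=0$, the average sum-rate is at most $p(x_1+x_2)+q(z_1+z_2)$. By \eqref{eq:O1} and \eqref{eq:O2}, this is at most $p\mu+q\nu+\hf=\mu+q\delta+\hf$.

\medskip\noindent\textbf{(c)} Let $S_{uv}$ be the total rate required at $Y_{uv}$, and let $f_{ik}=I(X_i;\sqrt{s_k}X_i+N)$. Fano's inequality gives $nS_{uv}\le I(X_1;Y_{uv})+I(X_2;Y_{uv})+o(n)$. Hence
\[
nS_{uv}\le f_{1u}+f_{2v}+o(n),\qquad nS_{kk}\le2n\gamma(2s_k)-f_{1k}-f_{2k}+o(n).
\]
Use the first bound for $S_{12}$ and $S_{21}$, and the second for $S_{11}$ and $S_{22}$. All the terms $f_{ik}$ cancel in the sum, so
\[
S:=S_{11}+S_{12}+S_{21}+S_{22}\le2\mu+2\nu+2 .
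\]
Also, $S_{uv}\le\nu+\hf$ for every state. For $p\le\hf$, the average $p^2S_{11}+pq(S_{12}+S_{21})+q^2S_{22}$ is bounded by each of
\begin{align*}
p^2S+(1-4p^2)(\nu+\hf)&\le\nu-2p^2\delta+\hf,\\
pq\,S+(q^2-pq)(\nu+\hf)&\le q\nu+2pq\mu+\tfrac9{16}.
\end{align*}
Finally, $\Phi=\nu-2p^2\delta$ if $\delta\le\mu$, and $\Phi=q\nu+2pq\mu$ if $\delta>\mu$. \qed

\section{Proof of Theorem~\ref{th:multi}}\label{app:multi}

We use the capacity theorem for the degraded Gaussian broadcast channel~\cite{Bergmans}. With outputs $\sqrt{s_k}X+N_k$ and average input power at most $2$, independent messages for the $\ell$ receivers are achievable exactly when their rates are bounded by $r_1(\mathbf t),\dots,r_\ell(\mathbf t)$ for some $\mathbf t$. Superposition coding attains these rates, and receiver $k$ then decodes the first $k$ messages.

\medskip\noindent\textbf{(a)} By independence, $X=X_1+X_2-\mathbb E[X_1+X_2]$ has average power at most $2$. After subtracting known means, the receivers $Y_{11},\dots,Y_{\ell\ell}$ form the above broadcast channel with input $X$. The receiver $Y_{kk}$ decodes all streams with $\max\{u,v\}=k$. These groups of streams are independent and have rates $T_k$, so the converse applies.

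\medskip\noindent\textbf{(b)} Let each user transmit alone for half of the block, with power $2$, using the superposition code for $\mathbf t$. Its $k$th layer has overall rate $r_k(\mathbf t)/2$ and is decoded whenever its own squared gain is at least $\alpha_k$. Place the streams $W^i_{uk}$ with $u\le k$ in this layer. Under the hypotheses, their total rate is $T_k/2\le r_k(\mathbf t)/2$.

\medskip\noindent\textbf{(c)} The stream $W^i_{uv}$ is required with probability $F_uF_v\le F_{\max\{u,v\}}$. By (a), the average sum-rate is at most $\sum_kF_kr_k(\mathbf t)$ for some $\mathbf t$. Since $F_1=1$, this value is attained by the code in (b) with $R^i_{1k}=r_k(\mathbf t)/2$ and all other rates zero. \qed

\end{document}
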